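\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, left=2.7cm, right=2.7cm, bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mc}{\mathcal{M}^{\mathrm{cvx}}}
\newcommand{\LS}{\hat\beta^{\mathrm{LS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Price of Regularization Without Trend Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

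\begin{abstract}
A regularized regression coefficient can have the opposite sign to its unregularized counterpart. We ask whether a different penalty can rule out such trend reversals, and how much accuracy this costs. For every design of full column rank we give an explicit norm that never reverses a trend. For $s$-sparse Gaussian regression on $p$ random binary features with $N\ge 2p$ observations, we prove that the minimax risk over convex penalties without trend reversal has order $\min\{p,\,s\log(ep/s)+sp^2/N\}$. Over arbitrary penalties it has order $s\log(ep/s)+p^3/N^2$, up to a factor $\log^4p$ in the last term. In particular, if $N$ is proportional to $p$, no such penalty improves on least squares by more than a constant factor, even for one nonzero coefficient. The lower bounds persist if only statistically significant trends are protected. We also classify the priors without trend reversal in terms of a reflection group. Finally, for logistic regression on contingency tables, the convex penalties that never reverse a trend are the functions of the $\ell^1$-norm if $p=2$, and are constant if $p\ge3$.
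\end{abstract}

\maketitle

\section{Introduction}

The sign of a regression coefficient is often the only part of a fitted model that gets reported. Wiesmann and Larsen \cite{WL24} showed that regularization can flip this sign on ordinary $2\times2\times2$ contingency tables. They call the set of offending regularization parameters the \emph{pathological regularization regime}, compute it for ridge regression, and ask what happens for other penalties, such as the lasso, and for generalized linear models.

Behind this lies a basic question. Is trend reversal a defect of particular penalties, or does every useful penalty have it? We answer this by optimizing over all penalties at once. Trend reversal can always be avoided in linear regression, but in high dimensions avoiding it has a statistical cost, and we determine that cost.

\subsection{Illustrating Example}

Consider three standardized features, noise of variance one, and
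\[
X^TX=\begin{pmatrix}1&0.6&0.6\\0.6&1&0\\0.6&0&1\end{pmatrix},\qquad
\LS=\begin{pmatrix}-10\\40\\40\end{pmatrix}.
\]
The first least squares coefficient lies more than five standard errors below zero. With the ridge penalty $\frac c2\|\beta\|^2$ added to $\frac12\|Y-X\beta\|^2$, it becomes positive for all $c>7/95$. With the lasso penalty $c\|\beta\|_1$ it is positive for $14<c<38$. The penalty $\frac c2\|X\beta\|^2$ reverses nothing, since it merely rescales $\LS$, but for the same reason it cannot exploit sparsity. One would like a penalty that does both.

\begin{definition}[informal]
A penalty and a regularization parameter are \emph{safe} for a design $X$ if the parameter lies outside the pathological regularization regime for every response $Y$.
\end{definition}

Our main result, Theorem \ref{thm:main}, gives the best accuracy that safe regularization can achieve. For a random $N\times p$ binary design with $N\ge2p$ and a signal with one nonzero coefficient, the smallest possible worst-case value of $\E\|X(\hat\beta-\beta)\|^2$ has the following order. The last line comes from Theorem \ref{thm:bayes}.

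\begin{center}
\begin{tabular}{ll}
\toprule
Class of estimators & Risk\\
\midrule
all estimators & $\log p$\\
safe penalties & $\log p+p^3/N^2$ (up to $\log^4p$ in the last term)\\
safe convex penalties & $\log p+p^2/N$\\
priors that are safe at every scale & $p$\\
\bottomrule
\end{tabular}
\end{center}

Least squares has risk $p$. Up to logarithms, safety is therefore free once $N\ge p^{3/2}$ for general penalties and once $N\ge p^2$ for convex ones. When $N$ is proportional to $p$, it removes all but a constant factor of the benefit of regularization.

The contributions of this paper are:
\begin{itemize}
\item a norm with no pathological regularization regime, for any design of full column rank, whose path can be read off the lasso path (\S\ref{sec:norm});
\item lower bounds for all safe penalties and all tuning rules, and matching constructions (\S\ref{sec:norm}--\S\ref{sec:price});
\item a classification of the priors that are safe at every scale (\S\ref{sec:bayes});
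\item a classification of the convex penalties for which logistic regression has no trend reversal on any contingency table (\S\ref{sec:logistic}).
\end{itemize}

\subsection{Prior Work}

Tibshirani \cite{Tib96} observed that the lasso keeps the least squares signs for two standardized predictors but need not do so for three. Efron et al.\ \cite{EHJT04} gave a condition on the design under which lasso paths are monotone. The nonnegative garrote \cite{Bre95} and the uniLasso \cite{CHT25} impose least squares and marginal signs, respectively, through constraints computed from the response; see Remark \ref{rem:admissible}. Lower bounds for whole classes of penalties are known for separable penalties \cite{ZWJ17} and for convex penalties \cite{CM22,TYR26}. They do not involve signs. We know of no earlier bound on the cost of preserving them.

Several ingredients are borrowed. Our norm is an infimal convolution in the style of the lava penalty \cite{CHL17}, with a different dense part. The link between invariant convex sets and monotonicity of a functional under projections is classical in semigroup theory \cite{Bar96}. That penalized fits are subgradients of a convex function, even for nonconvex penalties, is the subject of \cite{GN20}. Bounding the risk by a distance to a subdifferential follows \cite{OH16}. Lemma \ref{lem:products} is an inequality of the type studied in \cite{Sak95,KKM09}, and its proof uses the dyadic argument of Rademacher and Menshov. The elliptical priors of \S\ref{sec:bayes} were characterized by a different property in \cite{SW18}.

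\section{Preliminaries}

We describe the geometry of a design in \S\ref{sec:data}, and define safety and the associated minimax risks in \S\ref{sec:safe}. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Data}\label{sec:data}

Let $X$ be an $N\times p$ matrix of rank $p$, with column space $V$ and Gram matrix $G=X^TX$. Penalties will be allowed to depend on $X$, so we may scale its columns $b_1,\dots,b_p$ to unit length. Let $a_i\in V$ be the unit vector with $\ip{a_i}{b_j}=0$ for $j\ne i$ and $\omega_i:=\ip{a_i}{b_i}>0$. For $v\in V$ put
\[
t_i(v)=\ip{a_i}{v},\qquad P_iv=v-t_i(v)a_i,\qquad q_i=P_ib_i=b_i-\omega_ia_i.
\]
Then $t_i(X\beta)=\omega_i\beta_i$. The orthogonal projection $P_i$ drops feature $i$ and refits the others, and $\|q_i\|$ is the multiple correlation of feature $i$ with the others. We have
\begin{equation}\label{eq:refit}
\ip{b_j}{P_iv}=\ip{b_j}{v}\quad(j\ne i),\qquad \ip{b_i}{P_iv}=\ip{q_i}{v}.
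\end{equation}
Write $y=X\LS$ for the projection of the response $Y\in\R^N$ onto $V$. For noise of variance one, $t_i(y)$ is the $z$-score of $\LS_i$.

\begin{lemma}\label{lem:design}
Suppose $\|G-I\|\le\rho\le\frac1{10}$. Let $A$ and $Q$ be the matrices with columns $a_i$ and $q_i$. Then
\[
\omega_i^{-2}\le1+\tfrac{10}9\rho^2,\qquad \|Q\|\le2\rho,\qquad \|(A^TA-I)+(G-I)\|\le4\rho^2 .
\]
\end{lemma}

\begin{proof}
Put $E=G-I$ and $\Omega=\operatorname{diag}(\omega_i)$. Then $A=XG^{-1}\Omega$ and $\omega_i^{-2}=(G^{-1})_{ii}$. Since $G^{-1}=I-E+E^2G^{-1}$, $E_{ii}=0$ and $\|G^{-1}\|\le\frac{10}9$, the first claim holds. Thus $\|I-\Omega\|\le\|I-\Omega^2\|\le\frac{10}9\rho^2$. The other claims follow from $Q=XG^{-1}(G-\Omega^2)$ and $A^TA=\Omega G^{-1}\Omega$.
\end{proof}

\subsection{Safe Regularization}\label{sec:safe}

A \emph{penalty} is any function $R\colon\R^p\to(-\infty,\infty]$ that is not identically infinite. Convex penalties are taken to be lower semicontinuous. For $c>0$ consider
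\begin{equation}\label{eq:fit}
\hat\beta(c)\in\argmin_{\beta\in\R^p}\ \tfrac12\|Y-X\beta\|^2+cR(\beta).
\end{equation}
The minimizers depend on $Y$ only through $y$. We also regard $R$ as a function of $\theta=X\beta\in V$, and call $\hat\theta=X\hat\beta(c)$ a \emph{fit} at $y$. Following \cite{WL24}, $c$ is in the pathological regularization regime if $\hat\beta_i(c)\LS_i<0$ for some $i$. Shrinking a coefficient to zero is not a reversal.

\begin{definition}
Let $\tau\ge0$. The pair $(R,c)$ is \emph{$\tau$-safe} for $X$ if for every $y\in V$ a fit exists, and every fit $\hat\theta$ at $y$ satisfies
\[
t_i(\hat\theta)\,t_i(y)\ge0\qquad\text{whenever }|t_i(y)|>\tau .
\]
For $\tau=0$ we simply say \emph{safe}.
\end{definition}

Thus a $5$-safe pair only has to respect trends that exceed five standard errors.

To measure accuracy, let $Y\sim\mathcal N(X\beta,I_N)$. Then $y=\theta+z$, where $z$ is standard Gaussian on $V$. Define
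\[
\M_\tau(s)=\inf_{\hat\beta}\ \sup_{\|\beta\|_0\le s}\E\|X(\hat\beta-\beta)\|^2 .
\]
The infimum is over measurable estimators such that, for every $Y$, the vector $\hat\beta(Y)$ solves \eqref{eq:fit} for some $\tau$-safe pair. The pair may be selected after seeing $Y$, for instance by cross validation. Define $\Mc_\tau(s)$ in the same way with convex penalties. The choice $R=0$ gives $\M_\tau(s)\le\Mc_\tau(s)\le p$.

\section{Main Results}

We construct safe penalties in \S\ref{sec:norm} and \S\ref{sec:nonconvex}, and prove lower bounds in \S\ref{sec:lower}. These results concern deterministic designs. They are combined for random designs in \S\ref{sec:price}.

\subsection{A Norm Without Pathological Regularization Regimes}\label{sec:norm}

Put
\[
K=\{g\in V:\|X^Tg\|_\infty\le1\}.
\]
Recall that if $R$ is the support function of a compact convex set $B\subset V$, then the residual $y-\hat\theta$ is the nearest point to $y$ in $cB$. The lasso is the case $B=K$.

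\begin{theorem}\label{thm:norm}
Let $\chi>0$ satisfy $\chi\ge\max_i\|q_i\|$, and define the norm
\[
R_\chi(\beta)=\min_{v\in\R^p}\ \|\beta-v\|_1+\chi^{-1}\|Xv\| .
\]
Then $(R_\chi,c)$ is safe for every $c>0$.
\end{theorem}

\begin{proof}
As a function on $V$, the infimal convolution $R_\chi$ is the support function of $B=K\cap\{\|g\|\le1/\chi\}$. For $g\in B$ we have $|\ip{q_i}{g}|\le1$ and $\|P_ig\|\le\|g\|$. Hence $P_iB\subset B$ by \eqref{eq:refit}, and so $R_\chi(P_i\theta)\le R_\chi(\theta)$ for all $\theta$. If a fit had $t_i(\hat\theta)t_i(y)<0$, then $P_i\hat\theta$ would be strictly closer to $y$ and have no larger penalty. This contradicts optimality.
\end{proof}

\begin{remark}
Let $r(c)\in cK$ be the lasso residual in $V$. If $\chi\|r(c)\|\le c$, the fit for $R_\chi$ is the lasso fit. Otherwise there is $c_*>c$ with $\chi\|r(c_*)\|=c_*$, and
\[
\hat\beta(c)=\frac c{c_*}\,\hat\beta^{\mathrm{lasso}}(c_*)+\Big(1-\frac c{c_*}\Big)\LS .
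\]
Indeed, $r=(c/c_*)r(c_*)$ lies in $cB$, and $y-r=(y-r(c_*))+(1-c/c_*)r(c_*)$ is the sum of outer normals at $r$ to $cK$ and to the ball of radius $c/\chi$. Theorem \ref{thm:norm} applies to binary responses in particular, and after centering to models with an intercept.
\end{remark}

\begin{proposition}\label{prop:convex}
If $\|G-I\|\le\rho$ with $0<\rho\le\frac1{10}$, then $\Mc_0(s)\le Cs\big(\log(ep/s)+\rho^2p\big)$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
Let $\|\beta\|_0\le s$ and $\lambda^2\ge2\log(ep/s)$. Define $g(z)\in\lambda K$ as follows: $\ip{b_i}{g(z)}$ equals $\lambda\sgn\beta_i$ if $\beta_i\neq0$, and equals $\ip{b_i}{z}$ clipped to $[-\lambda,\lambda]$ otherwise. A standard normal variable $\xi$ satisfies
\begin{equation}\label{eq:tail}
\E(|\xi|-\lambda)_+^2\le2e^{-\lambda^2/2}\le s/p .
\end{equation}
Since $\|v\|^2\le2\|X^Tv\|^2$ on $V$, we get $\E\|g(z)-z\|^2\le2s(\lambda^2+2)\le4s\lambda^2$.

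For a convex penalty the fit is a $1$-Lipschitz function of $y$, and it equals $\theta$ at $\theta+g$ for every $g\in c\,\partial R(\theta)$. So $\|\hat\theta-\theta\|\le\|z-g\|$ for every such $g$. As $\ip{g(z)}{\theta}=\lambda\|\beta\|_1$, the lasso with $c=\lambda$ therefore satisfies
\begin{equation}\label{eq:lasso}
\E\|\hat\theta^{\mathrm{lasso}}-\theta\|^2\le4s\lambda^2 .
\end{equation}

If $s\rho^2>\frac1{16}$, least squares proves the claim. Otherwise use $R_\chi$ with $\chi=2\rho$, which is allowed by Lemma \ref{lem:design}, and take $c=\lambda$ with $\lambda^2=2\log(ep/s)+128\rho^2p$. If $\|z\|^2\le4p$, then
\[
\|g(z)\|^2\le2s\lambda^2+4\|z\|^2\le\frac{\lambda^2}{8\rho^2}+16p\le\frac{\lambda^2}{\chi^2}.
\]
Thus $g(z)\in\lambda B$. Moreover $\ip{g(z)}\theta=\lambda\|\beta\|_1\ge\lambda R_\chi(\theta)$, so $g(z)\in\lambda\,\partial R_\chi(\theta)$. If $\|z\|^2>4p$, we use $g(0)$ instead and obtain $\|\hat\theta-\theta\|^2\le2\|z\|^2+4s\lambda^2$. On this event $\|z\|^2\le\frac4{9p}(\|z\|^2-p)^2$, and the right side has mean $\frac89$. The risk is therefore at most $8s\lambda^2+2$.
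\end{proof}

\subsection{Nonconvex Penalties}\label{sec:nonconvex}

To do better, we maximize a potential over all finite products of the $P_i$. The next lemma controls such products, however long they are. Put $\ell=\lceil\log_2p\rceil+2$.

\begin{lemma}\label{lem:products}
Suppose $\|G-I\|\le\rho$ and $\rho\ell\le\frac1{10}$. Let $y_0\in V$ and $y_k=P_{i_k}y_{k-1}$ for $1\le k\le n$, with arbitrary indices $i_k$. Put $L=\|y_0\|^2-\|y_n\|^2$. Then
\[
\text{\rm(a)}\quad\|y_n-y_0\|^2\le4L,\qquad\qquad
\text{\rm(b)}\quad\sum_{i=1}^p\max_{k\le n}\ip{q_i}{y_k-y_0}^2\le16\rho^2\ell^2L .
\]
\end{lemma}

\begin{proof}
By Pythagoras, $L_k:=\|y_0\|^2-\|y_k\|^2=\sum_{j\le k}\|y_j-y_{j-1}\|^2$. The case $L=0$, which includes $n=0$, is trivial. Assume (a) for all sequences of length at most $n$. We deduce (b) for length $n$, and then (a) for length $n+1$.

Let $d=\ell-2$ and $k_j=\min\{k:L_k\ge j2^{-d}L\}$ for $0\le j\le2^d$. Given $k$, take $j=\lfloor2^dL_k/L\rfloor$. Then $k_j\le k$ and $L_k-L_{k_j}\le L/p$. So (a) and $\|q_i\|\le2\rho$ give
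\[
|\ip{q_i}{y_k-y_{k_j}}|\le4\rho\sqrt{L/p}.
\]
To each dyadic interval $[j',j'']\subset[0,2^d]$ with integer endpoints attach the increment $\Delta=y_{k_{j''}}-y_{k_{j'}}$. The vector $y_{k_j}-y_0$ is a sum of such increments, at most one from each of the $d+1$ levels. On any one level, (a) gives $\sum_\Delta\|\Delta\|^2\le4L$, and hence
\[
\sum_i\max_\Delta\ip{q_i}\Delta^2\le\sum_\Delta\|Q^T\Delta\|^2\le16\rho^2L .
\]
By the triangle inequality in $\R^p$, the square root of the left side of (b) is at most $(d+2)\,4\rho\sqrt L$. This proves (b).

Now take a sequence of length $n+1$. If the index $i$ is never used, then $\ip{b_i}{y_{n+1}-y_0}=0$. If it is used first at step $j$ and last at step $k$, then \eqref{eq:refit} gives
\[
\ip{b_i}{y_{n+1}-y_0}=\ip{q_i}{y_{k-1}}-\ip{b_i}{y_{j-1}}=\ip{q_i}{y_{k-1}-y_{j-1}}-\omega_it_i(y_{j-1}).
\]
Here $|t_i(y_{j-1})|=\|y_j-y_{j-1}\|$, and different indices have different first steps. Applying (b) to the first $n$ steps, we get $\|X^T(y_{n+1}-y_0)\|\le(8\rho\ell+1)\sqrt L\le1.8\sqrt L$. So $\|y_{n+1}-y_0\|^2\le\frac{10}9(1.8)^2L\le4L$.
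\end{proof}

\begin{proposition}\label{prop:nonconvex}
If $\|G-I\|\le\rho$ with $\rho>0$, then $\M_0(s)\le C\big(s\log(ep/s)+\rho^4\ell^4p\big)$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
If $\rho\ell>\frac1{10}$, use least squares. Otherwise put $\lambda^2=2\log(ep/s)$ and $\eta=48\rho^2\ell^2<\frac12$. Define convex functions on $V$ by
\[
\varphi(y)=\frac{1-\eta}2\dist(y,\lambda K)^2+\frac\eta2\|y\|^2,\qquad\psi(y)=\sup_W\varphi(Wy),
\]
where $W$ runs over all finite products of the $P_i$, including the identity. Let $\psi^*$ be the convex conjugate of $\psi$, and set
\[
R(\theta)=\psi^*(\theta)-\tfrac12\|\theta\|^2,\qquad c=1 .
\]
Since $\frac\eta2\|y\|^2\le\psi(y)\le\frac12\|y\|^2$, this penalty is finite and nonnegative. The fits at $y$ are the maximizers of $\ip y\theta-\psi^*(\theta)$, that is, the elements of $\partial\psi(y)$. Our estimator is the fit of least norm.

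\emph{Step 1: the pair is safe.} By construction $\psi\circ P_i\le\psi$. Therefore
\[
\psi^*(P_i\theta)=\sup_y\big(\ip\theta{P_iy}-\psi(y)\big)\le\sup_y\big(\ip\theta{P_iy}-\psi(P_iy)\big)\le\psi^*(\theta).
\]
If $t_i(\theta)t_i(y)<0$, then $\ip y{P_i\theta}>\ip y\theta$, so $\theta$ is not a fit at $y$.

\emph{Step 2: $\psi$ is close to $\varphi$.} Let $r=r(y)$ be the nearest point to $y$ in $\lambda K$, and let $X\gamma=y-r$ be the lasso fit. Put $v_i(y)=(|\ip{q_i}{r}|-\lambda)_+$. We claim that
\begin{equation}\label{eq:sandwich}
\varphi(y)\le\psi(y)\le\varphi(y)+\tfrac32\|v(y)\|^2 .
\end{equation}
The first inequality is clear. For the second, take a sequence as in Lemma \ref{lem:products} with $y_0=y$, and let $D$ be the set of indices it uses. For $i\notin D$ we have $\ip{b_i}{y_n-X\gamma}=\ip{b_i}r\in[-\lambda,\lambda]$. If $i\in D$ is last used at step $k$, put $f_i=\ip{q_i}{y_{k-1}-y}$. Then \eqref{eq:refit} and $q_i=b_i-\omega_ia_i$ give
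\[
\ip{b_i}{y_n-X\gamma}=\ip{q_i}r+f_i-\omega_i^2\gamma_i .
\]
Choose $d_i$ with $|d_i|\le v_i+|f_i|$ and $|\ip{q_i}r+f_i-d_i|\le\lambda$. Define $h\in V$ by $\ip{b_i}h=h_i:=d_i-\omega_i^2\gamma_i$ for $i\in D$, and $\ip{b_i}h=0$ otherwise. Then $y_n-X\gamma-h\in\lambda K$. Consequently
\begin{align*}
\dist(y_n,\lambda K)^2-\dist(y,\lambda K)^2
&\le\|X\gamma+h\|^2-\|X\gamma\|^2\le\sum_{i\in D}\big(2\gamma_ih_i+\tfrac{10}9h_i^2\big)\\
&\le\sum_{i\in D}\omega_i^{-2}\big(2d_ih_i-\tfrac89h_i^2\big)\le\tfrac32\sum_{i\in D}d_i^2\le3\|v\|^2+\eta L .
\end{align*}
The last step uses Lemma \ref{lem:products}(b). Since $\|y_n\|^2=\|y\|^2-L$, the second term of $\varphi$ absorbs $\eta L$, and \eqref{eq:sandwich} follows.

\emph{Step 3: the risk.} The gradient $\nabla\varphi(y)=(1-\eta)X\gamma+\eta y$ is $1$-Lipschitz, and $v$ is Lipschitz with constant $2\rho\le\frac15$. Let $\hat\theta\in\partial\psi(y)$ and $u=\hat\theta-\nabla\varphi(y)$. By \eqref{eq:sandwich} at $y$ and at $y+u$,
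\[
\|u\|^2\le\psi(y+u)-\varphi(y)-\ip{\nabla\varphi(y)}u\le\tfrac12\|u\|^2+3\|v(y)\|^2+\tfrac3{25}\|u\|^2 .
\]
Thus $\|u\|\le3\|v(y)\|$. For $y=\theta+z$ we conclude that
\[
\|\hat\theta-\theta\|\le\|X\gamma-\theta\|+\eta\|z\|+3\|v(y)\| .
\]
Finally $r=z-(X\gamma-\theta)$, so
\[
\|v(y)\|\le\Big(\sum_i(|\ip{q_i}z|-\lambda)_+^2\Big)^{1/2}+2\rho\|X\gamma-\theta\| .
\]
By \eqref{eq:tail}, \eqref{eq:lasso} and $\|q_i\|\le1$, the risk is at most a constant times $s\lambda^2+\eta^2p$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The idea is to compare the observed response with two auxiliary ones. Safety at the auxiliary responses forces the fit at the observed response away from the truth. Put $\tau'=\tau+1$.

\begin{lemma}\label{lem:potential}
Let $(R,c)$ be $\tau$-safe, and let $y'=y-\sum_ju_ja_j$.
\begin{enumerate}
\item[(a)] The function $\psi(y)=\max_\theta\big(\ip y\theta-\frac12\|\theta\|^2-cR(\theta)\big)$ is convex, and every fit at $y$ lies in $\partial\psi(y)$. If $t_j(y')=\tau'\sgn u_j$ whenever $u_j\ne0$, then $\psi(y')\le\psi(y)$.
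\item[(b)] Let $R$ be convex and $\Phi(y)=\min_\theta\big(\frac12\|y-\theta\|^2+cR(\theta)\big)$. If $t_j(y')=0$ whenever $u_j\ne0$, then $\Phi(y')\le\Phi(y)+\tau'\|u\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi$ is a maximum of affine functions, attained exactly at the fits. For a fit $\hat\theta'$ at $y'$, safety gives $\psi(y)-\psi(y')\ge\sum_ju_jt_j(\hat\theta')\ge0$.

(b) The Moreau envelope $\Phi$ is convex and differentiable, with $\nabla\Phi(y)=y-\hat\theta(y)$. If $t_j(y')=0$, then monotonicity of the gradient and safety give
\[
t_j(\nabla\Phi(y'))\le t_j(\nabla\Phi(y'+\tau'a_j))=\tau'-t_j(\hat\theta(y'+\tau'a_j))\le\tau' .
\]
Likewise $t_j(\nabla\Phi(y'))\ge-\tau'$. Hence $\Phi(y)-\Phi(y')\ge\sum_ju_jt_j(\nabla\Phi(y'))\ge-\tau'\|u\|_1$.
\end{proof}

The inner products $\ip{a_i}{a_j}$ are the correlations between the least squares coefficients. The lower bounds apply when, among some $m$ of the features, these correlations are weak but numerous.

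\begin{proposition}\label{prop:lower}
For $\tau\ge0$ and $0<\alpha\le1$ there are $\varepsilon_0,\kappa_0,c_0>0$ with the following property. Let $m\le p$ and $F=(\ip{a_i}{a_j})_{i,j\le m}-I$. Suppose that
\[
\|F\|\le\varepsilon\le\varepsilon_0,\qquad\kappa:=\varepsilon\sqrt m\ge\kappa_0,\qquad
\sum_{m/2<j\le m}|F_{ij}|\ge\alpha\kappa\quad\text{for all }i\le m/2 .
\]
Then $\M_\tau(s)\ge c_0\,\varepsilon^4m$ and $\Mc_\tau(s)\ge c_0\min\{s\varepsilon^2m,\,m\}$ for all $s\ge1$.
\end{proposition}

\begin{proof}
We take $\varepsilon_0<\frac12$ small and $\kappa_0\ge1$ large in terms of $\tau$ and $\alpha$. Here $A$ has only the columns $a_1,\dots,a_m$, so $A^TA=I+F$ and $\|A\|\le2$. Let $F_i$ be the $i$th column of $F$. The vector $\zeta=A^Tz$ has standard normal entries. For $i\le m/2$ put
\[
J_i=\{m/2<j\le m:\ \sgn(F_{ij})\zeta_j>\tau'\},\qquad
\Gamma_i=\sum_{m/2<j\le m}|F_{ij}|\big(\sgn(F_{ij})\zeta_j-\tau'\big)_+ .
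\]
Then $\E\Gamma_i\ge\mu\kappa$, where $\mu=\alpha\,\E(\xi-\tau')_+\in(0,1)$ for a standard normal $\xi$. As a function of $z$, the variable $\Gamma_i$ is $2\varepsilon$-Lipschitz. Its variance is thus at most $1$, by the Gaussian Poincar\'e inequality.

In both parts below we first fix the response, and then apply Lemma \ref{lem:potential} to the pair $(R,c)$ that the estimator uses at this response.

\emph{Arbitrary penalties.} Let $T=\mu\kappa/8$ and $\theta=Tb_1/\omega_1$. Then $t_1(\theta)=T$ and $t_j(\theta)=0$ for $j\ne1$. By Chebyshev's inequality, with probability at least $\frac12$,
\[
\Gamma_1\ge\tfrac34\mu\kappa,\qquad|\zeta_1|\le3,\qquad\|\zeta\|\le3\sqrt m .
\]
Assume this event. Let $u$ minimize $\frac12\|Au\|^2-\ip u\zeta+\tau'\|u\|_1$ among vectors supported on $J_1$, and put $y'=y-Au$. The optimality conditions say that $t_j(y')=\tau'\sgn u_j$ whenever $u_j\ne0$. They also say that $u_j=S(\zeta_j-(Fu)_j)$ for $j\in J_1$, where $S$ is soft thresholding at level $\tau'$. Hence $\|u\|\le\|\zeta\|+\varepsilon\|u\|$, so $\|u\|\le6\sqrt m$. Moreover, $u$ is within distance $\varepsilon\|u\|\le6\kappa$ of the vector $(S(\zeta_j))_{j\in J_1}$, whose inner product with $F_1$ is $\Gamma_1$. It follows that $\ip{F_1}u\ge\Gamma_1-6\varepsilon\kappa\ge\mu\kappa/2$, and so
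\[
w:=-\tau'-t_1(y')=\ip{F_1}u-T-\zeta_1-\tau'\ge\mu\kappa/4 .
\]
Put $y''=y'+wa_1$, so that $t_1(y'')=-\tau'$. Two applications of Lemma \ref{lem:potential}(a) give $\psi(y'')\le\psi(y')\le\psi(y)$. Thus every fit at $y$ satisfies $\ip{\hat\theta}{y''-y}\le0$. On the other hand, $\ip\theta{y''-y}=Tw$. Therefore
\[
\|\hat\theta-\theta\|\ge\frac{Tw}{\|y''-y\|}\ge\frac{Tw}{12\sqrt m+w}\ge\frac{\mu^2\kappa^2}{416\sqrt m}.
\]
The last step uses monotonicity in $w$ and $\mu\kappa/4\le\sqrt m$. As $\kappa^4/m=\varepsilon^4m$, the first bound follows.

\emph{Convex penalties.} It suffices to treat $s\le m/2$ and estimators of finite maximal risk. Let $\theta=T\sum_{i\le s}b_i/\omega_i$, where now $T\to\infty$. Put $h=\hat\theta-\theta$ and $r=\nabla\Phi(y)=z-h$. Fix $i\le s$, write $J=J_i$, and extend vectors indexed by $J$ by zero. Define
\[
y'=y-(T+\zeta_i)a_i,\qquad y''=y'+Aw,\qquad w=(I+F_{JJ})^{-1}\big((T+\zeta_i)F_{Ji}-\zeta_J\big).
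\]
Then $t_i(y')=0$, and $t_j(y'')=0$ for $j\in J$. Convexity of $\Phi$ and two applications of Lemma \ref{lem:potential}(b) give
\[
\ip r{y''-y}\le\Phi(y'')-\Phi(y)\le\tau'\big(|T+\zeta_i|+\|w\|_1\big).
\]
Let $u=(I+F_{JJ})^{-1}F_{Ji}$. Then $\|u\|\le2\varepsilon$, $\|u-F_{Ji}\|\le2\varepsilon^2$ and $\|w-Tu\|\le3\|\zeta\|$. Dividing by $T$, we get
\[
-t_i(r)+\ip r{Au}-\tau'\|u\|_1\le\tau'+e_T,\qquad e_T=7\|\zeta\|\big(\|r\|+\tau'\sqrt m\big)/T .
\]
Since the maximal risk is finite, $\E e_T\to0$. Now insert $r=z-h$, and use $\ip\zeta{F_{Ji}}-\tau'\|F_{Ji}\|_1=\Gamma_i$. This yields
\[
|t_i(h)|+4\varepsilon\|h\|\ge\Gamma_i-\zeta_i-\tau'-2\varepsilon^2\big(\|\zeta\|+\tau'\sqrt m\big)-e_T .
\]
The right side has mean at least $\mu\kappa-\tau'-2\varepsilon(1+\tau')\kappa-\E e_T$, which exceeds $\mu\kappa/2$ for large $T$. Summing over $i\le s$ and using $\sum_{i\le s}|t_i(h)|\le2\sqrt s\,\|h\|$, we obtain
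\[
\E\|h\|\ge\frac{\mu\kappa\sqrt s}{4+8\varepsilon\sqrt s}.
\]
Squaring proves the second bound.
\end{proof}

\subsection{Sample Size and the Price of Safety}\label{sec:price}

In the following theorem and its proof, the constants in $\lesssim$ and $\asymp$ depend only on $\tau$.

\begin{theorem}\label{thm:main}
Fix $\tau\ge0$. Let $N\ge2p$, and let the entries of $\sqrt NX$ be independent uniform signs. With probability tending to one as $p\to\infty$, uniformly in $N$, the following holds for all $1\le s\le p$:
\begin{gather*}
\Mc_\tau(s)\asymp\min\Big\{p,\ s\log\frac{ep}s+\frac{sp^2}N\Big\},\\
s\log\frac{ep}s+\frac{p^3}{N^2}\ \lesssim\ \M_\tau(s)\ \lesssim\ \min\Big\{p,\ s\log\frac{ep}s+\frac{p^3\log^4p}{N^2}\Big\}.
\end{gather*}
The upper bounds are attained by safe pairs that do not depend on $Y$.
\end{theorem}

\begin{proof}
A subspace of dimension $k$ contains at most $2^k$ sign vectors, so $X$ has rank $p$ with probability at least $1-2^{p-N}$. Let $\nu>0$ be small in terms of $\tau$, and put $m=\min\{p,\lfloor\nu N\rfloor\}$. Then $m\asymp p$. Let $Z$ consist of the first $m$ columns $Z_1,\dots,Z_m$ of $\sqrt NX$. Let $\Pi$ be the projection onto the orthogonal complement of the remaining columns. It is independent of $Z$ and has rank $n\ge N/2$. We condition on $\Pi$.

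For a unit vector $u$, the entries of $Zu$ are independent, centered and uniformly subgaussian, with variance one. By the Hanson--Wright inequality \cite{RV13}, the probability that $\big|\|\Pi Zu\|^2/n-1\big|>t$ is at most $2e^{-c_1nt^2}$ for $t\le1$. A union bound over a $\frac14$-net of size $9^m$ shows that, with probability tending to one,
\[
\|Z^T\Pi Z/n-I\|\le C_1\sqrt{m/N}.
\]
Next condition also on $Z_i$, where $i\le m/2$. The variables $\ip{\Pi Z_i}{Z_j}/\|\Pi Z_i\|$ for $j>m/2$ are independent and uniformly subgaussian. They have variance one and fourth moment at most $3$, so their absolute values have mean at least $1/\sqrt3$. By Hoeffding's inequality and a union bound over $i$, with probability tending to one,
\[
\sum_{m/2<j\le m}|\ip{\Pi Z_i}{\Pi Z_j}|\ge\frac m4\|\Pi Z_i\|\qquad\text{for all }i\le m/2 .
\]

Let $\tilde X$ be $\Pi Z$ with normalized columns, and let $\tilde G$ be its Gram matrix. On these events, for an absolute constant $C_2\ge1$,
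\[
\|\tilde G-I\|\le\rho:=C_2\sqrt{m/N}\le\tfrac1{10},\qquad\sum_{m/2<j\le m}|\tilde G_{ij}|\ge\frac m{4\sqrt N}\quad(i\le m/2).
\]
The vectors $a_1,\dots,a_m$ of $X$ lie in $\Pi V$ and satisfy $\ip{a_i}{\Pi Z_j}=\ip{a_i}{Z_j}$. They are therefore also the vectors $a_i$ of the design $\tilde X$. Lemma \ref{lem:design}, applied to $\tilde X$, gives $\|F\|\le\varepsilon:=2\rho$. For small $\nu$ it also gives
\[
\sum_{m/2<j\le m}|F_{ij}|\ge\frac m{4\sqrt N}-4\rho^2\sqrt m\ge\frac m{8\sqrt N}=\frac{\varepsilon\sqrt m}{16C_2}.
\]
Take $\alpha=1/(16C_2)$ and $\nu$ so small that $\varepsilon\le\varepsilon_0$. If $\varepsilon\sqrt m\ge\kappa_0$, Proposition \ref{prop:lower} yields
\begin{equation}\label{eq:lower}
\M_\tau(s)\gtrsim p^3/N^2,\qquad\Mc_\tau(s)\gtrsim\min\{sp^2/N,\,p\}.
\end{equation}

Suppose $m<p$. Then $N\asymp p$ and $\varepsilon\sqrt m\to\infty$. By \eqref{eq:lower} and least squares, both risks have order $p$, as claimed.

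Suppose $m=p$. Then $\tilde X=X$, and Propositions \ref{prop:convex} and \ref{prop:nonconvex}, together with least squares, give the upper bounds. In the Gaussian sequence model with unit variance, every estimator has maximal risk at least a constant times $s\log(ep/s)$ over $s$-sparse vectors \cite{BM01}. The same holds here, because the sufficient statistic $\LS$ has covariance $G^{-1}\succeq I/2$, and because $G\succeq I/2$. Together with \eqref{eq:lower}, this gives the lower bounds when $\varepsilon\sqrt m\ge\kappa_0$. If $\varepsilon\sqrt m<\kappa_0$, then $p^3/N^2\le p^2/N\lesssim1$, and the classical bound suffices.
\end{proof}

\begin{remark}\label{rem:admissible}
The lower bound for arbitrary penalties uses only that the fit is a subgradient of a finite convex function and respects the trends above level $\tau$. A posterior mean has the form $\nabla\log\int e^{\ip y\theta-\|\theta\|^2/2}\pi(d\theta)$, which is the gradient of a convex function. By Brown's theorem \cite{Bro71}, every admissible estimator of a Gaussian mean under squared error has this form almost everywhere, for a possibly infinite measure $\pi$. So the bound $p^3/N^2$ holds for all Bayes estimators and all admissible estimators that respect these trends.

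Some restriction on the estimator is needed. Soft thresholding the entries of $\LS$ never changes a sign, and has risk of order $s\log(ep/s)$ if $\|G-I\|\le\frac1{10}$. When $p^3/N^2\gg s\log(ep/s)$, our results show that every rule with these two properties is inadmissible and cannot be obtained from a fixed penalty or prior.
\end{remark}

\subsection{Bayesian Regularization}\label{sec:bayes}

Let $\pi$ be a probability measure on $V$. For $c>0$, give $X\beta$ the prior distribution of $\theta/\sqrt c$ with $\theta\sim\pi$, and let $\hat\theta_c(y)$ be the posterior mean. Ridge regression arises in this way from a Gaussian $\pi$. We call $\pi$ \emph{safe at every scale} if $t_i(\hat\theta_c(y))\,t_i(y)\ge0$ for all $i$, $y$ and $c$.

\begin{theorem}\label{thm:bayes}
A prior is safe at every scale if and only if it is invariant under the reflections $I-2a_ia_i^T$ for $i=1,\dots,p$.

Suppose in addition that $G$ is rational, that the graph of its nonzero entries is connected, and that $0<|\ip{a_i}{a_j}|<\frac12$ for some $i,j$. Then every such prior is rotation invariant on $V$, and $\hat\theta_c(y)$ is a scalar multiple of $y$.
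\end{theorem}

\begin{proof}
Up to a positive factor, $t_i(\hat\theta_c(y))$ equals
\[
\int t_i(\theta)\exp\big(\ip y\theta/\sqrt c-\|\theta\|^2/2c\big)\,\pi(d\theta).
\]
If $\pi$ is invariant under the $i$th reflection, symmetrizing turns the integrand into a positive multiple of $t_i(\theta)\sinh(t_i(\theta)t_i(y)/\sqrt c)$. This proves safety.

Conversely, safety and continuity force the integral to vanish for all $y\perp a_i$ and all $c>0$. By uniqueness of Laplace transforms, the finite signed measure $t_i(\theta)e^{-\|\theta\|^2}\pi(d\theta)$ has image zero under $\theta\mapsto(P_i\theta,\|\theta\|^2)$. This map is injective on each side of the hyperplane $a_i^\perp$ and identifies mirror images. So the restrictions of $\pi$ to the two sides are mirror images of each other.

For the second part, a subspace invariant under the $i$th reflection contains $a_i$ or is orthogonal to it. As $G$ has no nontrivial block diagonal decomposition, neither has $(\ip{a_i}{a_j})_{i,j}=\Omega G^{-1}\Omega$. The reflections thus generate an irreducible group. The product of the $i$th and $j$th reflections is a plane rotation whose cosine $2\ip{a_i}{a_j}^2-1$ is rational and lies in $(-1,-\frac12)$. The only rational cosines of rotations of finite order are $0,\pm\frac12,\pm1$, so the group is infinite. By Eaton and Perlman \cite{EP77}, an infinite irreducible group generated by reflections is dense in the orthogonal group. Hence $\pi$ is rotation invariant, and $\hat\theta_c(y)$ is fixed by every orthogonal map that fixes $y$.
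\end{proof}

The designs of Theorem \ref{thm:main} satisfy the additional assumptions with probability tending to one. Indeed, its proof gives $0<\|F\|<\frac12$, and with probability tending to one any two columns are both non-orthogonal to some third column. The squared distance from $\theta$ to the line through $\theta+z$ converges in law to $\chi^2_{p-1}$ as $\|\theta\|\to\infty$. A prior that is safe at every scale therefore has maximal risk at least $p-1$ on $1$-sparse signals, however large $N$ is.

\section{Logistic Regression}\label{sec:logistic}

The penalties constructed above depend on the design. We now return to the classification setting of \cite{WL24} and ask for one penalty that works for all datasets.

Consider contingency tables with positive integer entries for $p$ features $X_1,\dots,X_p\in\{0,1\}$ and a binary response. Let $\hat\beta(c)$ minimize the negative logistic log-likelihood plus $cR(\beta)$, with an unpenalized intercept. Here $R\colon\R^p\to[0,\infty)$ is convex, so the minimizer exists and is unique for every $c\ge0$. Call $R$ \emph{universally safe} if $\hat\beta_i(c)\hat\beta_i(0)\ge0$ for all such tables and all $i$ and $c$.

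\begin{lemma}\label{lem:logistic}
The penalty $R$ is universally safe if and only if $\beta_i\,(H^{-1}g)_i\ge0$ for all $i$, all $\beta$, all $g\in\partial R(\beta)$ and all covariance matrices $H$ of strictly positive distributions on $\{0,1\}^p$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the logistic function and $n_x$ the number of observations with features $x$. Let $\eta_x$ and $\eta^0_x$ be the linear predictors of $\beta=\hat\beta(c)$ and $\beta^0=\hat\beta(0)$. Subtracting the two optimality conditions gives, for some $g\in\partial R(\beta)$,
\[
\sum_xn_x\big(\sigma(\eta^0_x)-\sigma(\eta_x)\big)(1,x)=(0,cg).
\]
Let $k_x>0$ be the difference quotient of $\sigma$ between $\eta_x$ and $\eta_x^0$, or the derivative if they coincide. Put $w_x=n_xk_x$ and $W=\sum_xw_x$, and let $H$ be the covariance matrix of the distribution $w/W$. Eliminating the intercepts gives
\[
\beta^0=\beta+(c/W)H^{-1}g .
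\]
So the condition is sufficient.

Suppose it fails for some $i$, $\beta$, $g$ and a distribution $w$. For large $c$, the vector $\beta^0=\beta+cH^{-1}g$ satisfies $\beta_i\beta_i^0<0$. Choose intercepts with $\sum_xw_x(\eta_x^0-\eta_x)=0$. Put $n_x=w_x/k_x$, and assign the response $1$ to the fraction $\sigma(\eta^0_x)$ of cell $x$. This table has positive real entries, and the optimality conditions show that $\hat\beta(0)=\beta^0$ and $\hat\beta(c)=\beta$. Both minimizers depend continuously on the table, as the objectives are strictly convex and coercive. The reversal therefore persists for a nearby rational table. Multiplying that table and $c$ by a common denominator finishes the proof.
\end{proof}

\begin{theorem}\label{thm:logistic}
For $p=2$, a convex penalty is universally safe if and only if $R(\beta)=\phi(|\beta_1|+|\beta_2|)$ for a nondecreasing convex function $\phi$. For $p\ge3$, every universally safe convex penalty is constant.
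\end{theorem}

\begin{proof}
By block inversion, $(H^{-1}g)_i$ is a positive multiple of $g_i-\sum_{j\ne i}\gamma_jg_j$, where the $\gamma_j$ are the population regression coefficients of $X_i$ on the other features.

Let $p=2$ and $j\ne i$. Then $\gamma_j=\mathbb P(X_i=1\mid X_j=1)-\mathbb P(X_i=1\mid X_j=0)$ ranges over $(-1,1)$. The condition of Lemma \ref{lem:logistic} becomes
\[
\sgn(\beta_i)\,g_i\ge|g_j|\qquad\text{whenever }\beta_i\ne0 .
\]
The subgradients of $\phi(\|\beta\|_1)$ at $\beta\ne0$ are nonnegative multiples of those of $\|\beta\|_1$, so they satisfy it. Conversely, the condition gives $\sgn(\beta_1)g_1=\sgn(\beta_2)g_2$ in each open quadrant. Thus $R$ is constant on each open edge of every $\ell^1$-sphere, and by continuity on the whole sphere. The function $\phi(t)=R(t,0)$ is convex and even, hence nondecreasing for $t\ge0$.

Let $p\ge3$, and let $i,j,k$ be distinct. Take $(X_j,X_k)$ uniform on $\{(0,0),(1,0),(0,1)\}$, put $X_i=X_j+X_k$, and let the remaining features be independent fair coins. Then $\gamma_j=\gamma_k=1$ and the other coefficients vanish. Recoding $X_j$ as $1-X_j$ changes the sign of $\gamma_j$, and likewise for $k$. The features other than $X_i$ have a nonsingular covariance matrix, so these coefficients are limits of those of strictly positive distributions. Lemma \ref{lem:logistic} now gives $|g_i|\ge|g_j|+|g_k|$ whenever $\beta_i\ne0$. If $\beta$ has no zero entry, adding the three such inequalities for each triple shows that $g=0$. So $R$ attains its minimum on a dense set and is constant.
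\end{proof}

In particular, the logistic lasso has no pathological regularization regime on any positive $2\times2\times2$ table, including those that exhibit Simpson's paradox. With a third feature, every nonconstant convex penalty has one on some table.

\section{Conclusion and Outlook}

In linear regression, a penalty adapted to the design can remove pathological regularization regimes entirely. For sparse signals and random binary designs, doing so costs $\min\{p,sp^2/N\}$ with convex penalties and, up to logarithms, $p^3/N^2$ with arbitrary ones. When $N$ is proportional to $p$, every penalized estimator that gains more than a constant factor over least squares must reverse a significant trend for some response.

Two questions remain open. We do not know whether the factor $\log^4p$ in Theorem \ref{thm:main} can be removed. Also, our lower bounds concern real responses with Gaussian noise. It would be interesting to find the corresponding price in logistic regression with design-dependent penalties, where safety is required only for binary responses.

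\begin{thebibliography}{KKM09}

\bibitem[Bar96]{Bar96} L.~Barth\'elemy. Invariance d'un convexe ferm\'e par un semi-groupe associ\'e \`a une forme non-lin\'eaire. \emph{Abstr. Appl. Anal.}, 1:237--262, 1996.

\bibitem[BM01]{BM01} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3:203--268, 2001.

\bibitem[Bre95]{Bre95} L.~Breiman. Better subset regression using the nonnegative garrote. \emph{Technometrics}, 37:373--384, 1995.

\bibitem[Bro71]{Bro71} L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem[CHL17]{CHL17} V.~Chernozhukov, C.~Hansen, and Y.~Liao. A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.}, 45:39--76, 2017.

\bibitem[CHT25]{CHT25} S.~Chatterjee, T.~Hastie, and R.~Tibshirani. Univariate-guided sparse regression. arXiv:2501.18360, 2025.

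\bibitem[CM22]{CM22} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50:170--196, 2022.

\bibitem[EHJT04]{EHJT04} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32:407--499, 2004.

\bibitem[EP77]{EP77} M.~L. Eaton and M.~Perlman. Generating $O(n)$ with reflections. \emph{Pacific J. Math.}, 73:73--80, 1977.

\bibitem[GN20]{GN20} R.~Gribonval and M.~Nikolova. A characterization of proximity operators. \emph{J. Math. Imaging Vision}, 62:773--789, 2020.

\bibitem[KKM09]{KKM09} B.~Kirchheim, E.~Kopeck\'a, and S.~M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.}, 350:859--871, 2009.

\bibitem[OH16]{OH16} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16:965--1029, 2016.

\bibitem[RV13]{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

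\bibitem[Sak95]{Sak95} M.~Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. \emph{Appl. Anal.}, 59:109--120, 1995.

\bibitem[SW18]{SW18} T.~S. Shively and S.~G. Walker. On Bayes factors for the linear model. \emph{Biometrika}, 105:739--744, 2018.

\bibitem[Tib96]{Tib96} R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B}, 58:267--288, 1996.

\bibitem[TYR26]{TYR26} B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

\bibitem[WL24]{WL24} M.~Wiesmann and P.~Larsen. Pathological regularization regimes in classification tasks. arXiv:2406.14731, 2024.

\bibitem[ZWJ17]{ZWJ17} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11:752--799, 2017.

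\end{thebibliography}

\end{document}
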